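\documentclass[pre,10pt]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\tr}{\textup{Tr}}
\newcommand{\re}{\textup{Re}\,}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Stabilization by a small inhibitory population forces transient amplification\\ in random linear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Strongly coupled neural networks display large transients after their inhibitory synapses are tuned for stability by an optimization algorithm. We prove that, when inhibitory neurons are a small minority, the amplification does not depend on having such an algorithm. We consider the linear Rajan--Abbott model with many neurons of both types, a fraction $f$ of them inhibitory, and random couplings $g>1$ times stronger than stability allows. The inhibitory synapses may be changed in any way. For small $f$, every stabilizing change whose size is subexponential in $1/f$ amplifies the squared norm, averaged over initial conditions, by at least $\exp[(2\log g-1+g^{-2}-o(1))/f]$. Changes of unrestricted size obey a bound of the same form with a second explicit positive exponent. The bounds hold for independent, identically distributed couplings with a finite fourth moment. For Gaussian couplings with subexponential mean weights both exponents are attained by networks that keep exact excitatory/inhibitory balance, and we find the time course of a network attaining the first. A separate explicit bound shows that amplification is unavoidable at every fixed $f<1/4$ once $g$ is large enough.
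\end{abstract}

\maketitle

\section{Introduction}

The eigenvalues of a linear system decide whether a perturbation eventually dies out, but not how large it becomes on the way. If the coupling matrix is non-normal, a stable system can magnify its input by orders of magnitude~\cite{TE}. In neuroscience this effect has been used to explain the selective amplification of cortical activity patterns~\cite{MM}, the generation of movements~\cite{HVG14} and the coding of stimuli by transient trajectories~\cite{BO}.

Generic networks are poor amplifiers. For a large stable matrix with centered, independent, identically distributed entries, the squared norm averaged over initial conditions decreases monotonically~\cite{CM,EKR}, and only a small share of directions grows at all~\cite{BO}. Stronger couplings increase the non-normality, but they destabilize the network before the amplification becomes large~\cite{HVG12}.

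Hennequin, Vogels and Gerstner~\cite{HVG14} avoided this obstacle. They started from a strongly coupled, unstable random network, froze its excitatory synapses, and adjusted the inhibitory ones by gradient descent on a smoothed spectral abscissa. The resulting circuits amplify strongly and resemble motor cortex. Tarnowski~\cite{Tarnowski} objected that the brain cannot be expected to run this algorithm, and asked what plausible mechanism could tune the couplings or select the inputs to be amplified. He showed that in the model of Rajan and Abbott~\cite{RA}, Dale's principle and excitatory/inhibitory (E/I) balance can amplify the average trajectory. That effect feeds a single output pattern and concerns networks whose random part is already stable or critical. It leaves open whether the amplification of strongly coupled circuits is due to the optimizer. It has been suggested informally that such circuits inherit their non-normality from the unstable starting point~\cite{Ferguson}.

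In this work we show that, for a small inhibitory fraction $f$, \emph{every} way of stabilizing the network through its inhibitory synapses amplifies the average trajectory, by a factor exponential in $1/f$. We determine the best possible exponent for Gaussian couplings. Any plasticity rule that achieves stability in this setting therefore produces an amplifier, and no selection of inputs is needed.

The closest earlier results come from control theory. Poisson integral formulas show that unstable poles force peaks in the frequency response of a feedback loop~\cite{FL,BD}, and high-gain feedback is known to cause large overshoots~\cite{SK}. With $N$ states and $k\ll N$ inputs, pole placement is typically ill conditioned~\cite{MX}, and under suitable spectral assumptions the worst-case control energy is exponential in $N/k$~\cite{PZB,BT}. These results make an exponential dependence on $1/f$ plausible, and our bound for unrestricted weights uses the idea of~\cite{FL,BD}. To our knowledge, neither the exponents for a random network nor matching constructions have been obtained before. Our constructions use the classical staircase and companion forms of a control system~\cite{Brunovsky,VanDooren}. The new point is that, for a Gaussian matrix, the change of coordinates to a suitably weighted companion form has subexponential distortion.

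\subsection{Setting}

We study the linearized dynamics of $N$ neurons after a pulse,
\begin{equation}
\dot{\bm y}=J\bm y,\qquad J=-\mu+X,\qquad \bm y(0)=\bm y_0 .
\end{equation}
The network is stable if all eigenvalues of $X$ have real part less than $\mu$. For $\bm y_0$ uniform on the unit sphere, the mean squared norm and its peak are
\begin{equation}
S(t)=\overline{\|\bm y(t)\|^2}=\frac1N\|e^{tJ}\|_F^2,\qquad \cA=\sup_{t\ge0}S(t).
\end{equation}
Here $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|$ denotes Euclidean and operator norms. We never average over $J$, so $S$ and $\cA$ describe one network. The average trajectory is amplified if $\cA>1$.

\subsection{Rajan--Abbott model with plastic inhibition}

Let $G$ be an $N\times N$ matrix such that the numbers $\sqrt N G_{ij}$ are independent copies of a fixed real random variable with mean $0$, variance $1$ and finite fourth moment. Put $\bm u=(1,\dots,1)^T/\sqrt N$. The coupling matrix is
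\begin{equation}
X=M+Y+\Delta,\qquad M=\bm u\bm m^T,\qquad Y=G(1-\bm u\bm u^T). \label{eq:model}
\end{equation}
The deterministic vector $\bm m$ contains the mean weights, positive for excitatory and negative for inhibitory neurons, with $\sum_jm_j=0$. As in~\cite{Tarnowski} we set $F=\|\bm m\|^2/N$. For $\Delta=0$ and Gaussian $G$ this is the Rajan--Abbott model: all row sums vanish, and the eigenvalues fill the unit disk. Throughout the paper
\[
0<\mu<1,
\]
so the coupling exceeds its critical value by the factor $g=1/\mu$.

There are $k$ inhibitory neurons, and $f=k/N$. A \emph{retuning} is any real matrix $\Delta$ that vanishes outside the $k$ inhibitory columns. It may depend on $G$ and $\bm m$ in an arbitrary way. We measure its size by
\begin{equation}
W=\|\Delta\|_F/\sqrt k ,
\end{equation}
the root mean square change of an inhibitory synapse in units of $1/\sqrt N$. Both $k$ and $\bm m$ may depend on $N$. ``With high probability'' means with probability tending to $1$ as $N\to\infty$.

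\subsection{The role of hidden patterns}

The scale $1/f$ has a simple origin. Inhibitory synapses can act on a pattern only after it has activated inhibitory neurons. The patterns $\bm x$ for which $\bm x,X\bm x,\dots,X^{j-1}\bm x$ all vanish on these neurons form a subspace of dimension at least $N-jk$. Thus many patterns pass through the excitatory network of order $1/f$ times before the retuning affects them, and meanwhile they can grow. This picture is not a proof, because $e^{tX}$ contains all powers of $X$ and strong feedback can react to a very faint signal. It does identify the subspaces from which we build the optimal networks.

\section{Results}

Two exponents appear. The first is
\begin{equation}
\gamma(\mu)=\mu^2-1-2\log\mu=2\log g-1+g^{-2}. \label{eq:gamma}
\end{equation}
The second is given by the Green potential of the unstable part of the spectrum,
\begin{equation}
\gamma_\infty(\mu)=2\max_{w\in\mathbb C}\Gamma_\mu(w),\qquad
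\Gamma_\mu(w)=\frac1\pi\int_{|\lambda|<1,\ \re\lambda>\mu}\log\left|\frac{w-(2\mu-\bar\lambda)}{w-\lambda}\right|d^2\lambda . \label{eq:gammainf}
\end{equation}
The function $\Gamma_\mu$ is positive to the right of the line $\re w=\mu$ and negative to its left. It is jointly continuous in $(\mu,w)$ and vanishes at infinity, uniformly in $\mu$. Hence $\gamma_\infty$ is positive and continuous.

\begin{theorem}[Every stabilization amplifies]\label{th:lower}
For every $\eps>0$ there are $\delta,\tau_0>0$, depending also on $\mu$ and on the law of the entries, with the following property. If $1/\delta\le k\le\delta N$, then with high probability the bounds below hold simultaneously for all $\Delta$ of rank at most $k$ that make $J$ stable. In particular they hold for all stabilizing retunings.

\textup{(a)} If $W\le e^{\delta/f}$ and $F\le e^{\delta N}$, then
\begin{equation}
\max_{t\le\tau_0/f}S(t)\ \ge\ e^{(\gamma(\mu)-\eps)/f}. \label{eq:lowera}
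\end{equation}

\textup{(b)} With no restriction on $W$ or $F$,
\begin{equation}
\max_{t\le\tau_0/f}S(t)\ \ge\ e^{(\gamma_\infty(\mu)-\eps)/f}. \label{eq:lowerb}
\end{equation}
\end{theorem}

The theorem covers a fixed small fraction $f$ as well as $f\to0$ with $N$. It imposes neither signs nor balance on $\Delta$, so it remains true under any such constraints. The condition in (a) allows weights as large as any fixed power of $1/f$, once $f$ is small. As the coupling $g$ grows, $\gamma$ diverges while $\gamma_\infty$ stays bounded. Exponentially strong inhibition may therefore reduce the amplification, but cannot remove it.

The mean is not produced by rare inputs. For every $J$, $t$ and $\theta>0$,
\begin{equation}
\mathbb P_{\bm y_0}\big(\|\bm y(t)\|^2\le\theta S(t)\big)\le2\theta^{1/4}. \label{eq:typical}
\end{equation}
Taking $\theta=e^{-\eps/f}$, we see that all initial conditions outside a set of measure $2e^{-\eps/(4f)}$ obey the bounds of Theorem~\ref{th:lower} with $2\eps$ in place of $\eps$.

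To state the converse we need the curve
\begin{equation}
\Psi(\tau)=1-r^2-2\log r-2\mu\tau,\qquad r=r(\tau)=\frac{\sqrt{\tau^2+4}-\tau}{2}. \label{eq:Psi}
\end{equation}
Since $\tau r=1-r^2$, we have $\Psi(\tau)=2\tau(r-\mu)+\gamma(r)$ and $\Psi'(\tau)=2(r-\mu)$. Thus $\Psi$ rises from $0$ to the maximum $\gamma(\mu)$, reached at $\tau=g-1/g$.

\begin{theorem}[Both exponents are attained]\label{th:upper}
Let $G$ be Gaussian. For every $\eps>0$ there is $\delta>0$, depending also on $\mu$, with the following property. If $1/\delta\le k\le\delta N$, then with high probability there are two stabilizing retunings which do not depend on $\bm m$, have all row and column sums equal to zero, and satisfy the following.

\textup{(a)} The first has $W\le\|\Delta\|\le e^{\eps/f}$ and $\max_{i,j}|Y_{ij}+\Delta_{ij}|\le e^{\eps/f}\sqrt{\log N/N}$. Its peak obeys $\cA\le(1+F)e^{(\gamma(\mu)+\eps)/f}$, and
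\begin{equation}
e^{(\Psi(\tau)-\eps)/f}\le S(\tau/f)\le(1+F)\,e^{(\Psi(\tau)+\eps)/f},\qquad 0\le\tau\le1/\eps. \label{eq:profile}
\end{equation}

\textup{(b)} The second has $\cA\le(1+F)e^{(\gamma_\infty(\mu)+\eps)/f}$.
\end{theorem}

For two populations with a fixed excitatory mean $m_E$ one has $F=m_E^2(1-f)/f$, so the factor $1+F$ does not affect the exponents. Neither constant in Theorem~\ref{th:lower} can then be increased. The retunings preserve the E/I balance of each neuron and the mean of its outgoing weights. If $\min_j|m_j|>e^{\eps/f}\sqrt{\log N}$, every single synapse of the network in (a) has the sign required by Dale's principle. Such means enter the upper bounds only through $1+F$.

Formula~\eqref{eq:profile} has a direct reading. On the exponential scale, the norm grows at the rate $r(ft)-\mu$, as though the radius of the spectral disk were shrinking from $1$ along the curve $r$. Growth stops when this radius reaches $\mu$, at time $(g-1/g)/f$.

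The two theorems do not say how small $f$ must be. The next bound is much weaker as $f\to0$, but it applies at realistic proportions.

\begin{theorem}[An explicit bound]\label{th:explicit}
Suppose that $k/N$ converges to a number $f\in(0,1/2)$ with $\mu\sqrt{2-4f}<1$, and let $\eps>0$. With high probability every stabilizing retuning, of any size, satisfies
\begin{equation}
\cA\ \ge\ \frac{\big(1-\mu\sqrt{2-4f}\,\big)^2}{4f}-\eps . \label{eq:explicit}
\end{equation}
\end{theorem}

For every $f<1/4$ the average trajectory is therefore amplified once $g$ is large enough. For the proportion $f=0.15$ used in~\cite{Tarnowski}, it suffices that $\mu\le0.19$, for example $g\ge5.3$.

\section{Discussion}

The question raised in~\cite{Tarnowski} was how a network could acquire the atypical couplings needed to amplify an average input. For strongly coupled random networks with few inhibitory neurons, it is enough that inhibition makes them stable. A rule that succeeds in this task needs no information about eigenvectors and no preference for large transients. Because Theorem~\ref{th:lower} uses only the rank of $\Delta$, the same conclusion holds for stabilization by any low-rank feedback loop.

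The value of $\gamma$ comes from a rigidity of the spectrum. A low-rank change of moderate size can move all the eigenvalues, but it cannot change their logarithmic potential far from the origin. Once the half-plane $\re z>\mu$ is free of eigenvalues, the potential is fixed there too, by harmonic continuation. Inside the unit disk it then differs from the potential of the original network. The difference must be carried by about $k$ singular values of the resolvent, which are therefore exponentially large in $N/k$.

Our results have limits. They concern linear dynamics, and they do not show that a particular plasticity rule, such as that of~\cite{Vogels}, reaches stability. The exponents are sharp only as $f\to0$, and sharpness is proved for Gaussian couplings. The equal populations simulated in~\cite{HVG14} lie outside the range in which we prove amplification. The least possible peak at a given $f$, and the largest $f$ at which amplification is forced, remain open.

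\section{Methods}

We write $R_X(z)=(z-X)^{-1}$, denote singular values by $s_1\ge s_2\ge\dots$, and put
\begin{equation}
U_X(z)=\frac1N\log|\det(z-X)|,\qquad
U(z)=\frac1\pi\int_{|\lambda|<1}\log|z-\lambda|\,d^2\lambda=
\begin{cases}(|z|^2-1)/2,&|z|\le1,\\ \log|z|,&|z|\ge1.\end{cases}
\end{equation}
Note that $2[U(z)-\log|z|]=\gamma(|z|)$ for $0<|z|\le1$.

\subsection{Randomness in initial conditions}

In the basis of right singular vectors of $e^{tJ}$, the ratio $Q=\|\bm y(t)\|^2/S(t)$ is a convex combination of the variables $Ny_{0,i}^2$. By convexity, $\mathbb E\,Q^{-1/4}\le\mathbb E(Ny_{0,1}^2)^{-1/4}$. Write $\bm y_0=\bm\xi/\|\bm\xi\|$ with $\bm\xi$ standard Gaussian. Its length and direction are independent, and $\mathbb E\|\bm\xi\|^{-1/2}\ge N^{-1/4}$. Hence $\mathbb E(Ny_{0,1}^2)^{-1/4}\le\mathbb E|\xi_1|^{-1/2}<2$, and Markov's inequality gives~\eqref{eq:typical}.

\subsection{Randomness in the coupling matrix}

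We use four published results.

(R1) \emph{Circular law}~\cite{TV}, in the form of~\cite[Sec.~4]{BC}. For Lebesgue-almost every $z$, the empirical distribution of the singular values of $z-G$ converges in probability to a deterministic law $\nu_z$. The logarithm is uniformly integrable in probability along this sequence, and $\int\log s\,d\nu_z(s)=U(z)$. We call such points $z$ \emph{good}. In particular $U_G(z)\to U(z)$ in probability at good points.

(R2) For each fixed integer $L\ge1$, $\limsup_N\|G^L\|\le L+1$ almost surely~\cite{BY}. In particular $\|G\|\le3$ with high probability.

(R3) For an $a\times b$ matrix with $a\le b$ and independent centered Gaussian entries of variance $1/N$, all $a$ singular values lie within $\sqrt{a/N}+s$ of $\sqrt{b/N}$, except with probability $2e^{-Ns^2/2}$~\cite{DS01}.

(R4) Let $z$ be real, let $k/N\to f\in(0,1)$, and let $H$ consist of $N-k$ prescribed columns of $z-G$. For $s>0$, the quantity $\frac1N\tr(H^TH+s)^{-1}$ converges in probability to a deterministic $x_s>0$ satisfying
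\begin{equation}
x_s\left[\frac{z^2}{1+x_s}+f+s(1+x_s)\right]=1-f. \label{eq:DS}
\end{equation}
This is the information-plus-noise equation of~\cite{Dozier} for a signal with equal singular values.

\subsection{From determinants to transients}

Put $K=k+2$ and write $X=G+Z$, where $Z=M-G\bm u\bm u^T+\Delta$ has rank at most $K$. Define
\[
\ell_K(A)=\sum_{i\le K}\log_+s_i(A)=\max_{0\le j\le K}\log\|\wedge^jA\| .
\]
It has the following properties:
\begin{gather}
\ell_K(AB)\le\ell_K(A)+\ell_K(B),\qquad \ell_K(A+B)\le\ell_K(A)+\ell_K(B)+K\log2, \label{eq:ell1}\\
\ell_K(A)\le\tfrac K2\log\big(1+\|A\|_F^2/K\big),\qquad
\log|\det(1+A)|\le\ell_K(A)+K\log2\quad\text{if }\operatorname{rank}A\le K. \label{eq:ell2}
\end{gather}
The first is submultiplicativity of exterior powers. For the second, recall that $\|\wedge^jA\|$ is the largest value of $|\det(V_1^\dagger AV_2)|$ over isometries $V_1,V_2$ with $j$ columns. For $j\times j$ matrices, the Cauchy--Binet formula and the Cauchy--Schwarz inequality give $|\det(A+B)|^2\le\det(1+AA^\dagger)\det(1+B^\dagger B)$, and $1+s^2\le2\max(1,s)^2$. The third follows from concavity of the logarithm, and the fourth from $s_i(1+A)\le1+s_i(A)$.

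In this subsection and the next, $o(1)$ is a deterministic quantity that tends to $0$ as $\delta\to0$, with finitely many test points held fixed. All events of high probability depend on $G$ only, so the estimates hold for all $\Delta$ at once.

\begin{lemma}\label{lem:key}
Fix $a,\alpha>0$ and good points $z,w$ with real parts at least $\mu+\alpha$. Put $T=(a+1)/(\alpha f)$, $\cA_T=\max_{t\le T}S(t)$ and $h=U_X-U$. If $1/\delta\le k\le\delta N$, then with high probability every stable network with $\operatorname{rank}\Delta\le k$ and $\cA_T\le e^{a/f}$ satisfies
\begin{equation}
f\log\cA_T\ \ge\ 2\,[h(w)-h(z)]-o(1). \label{eq:key}
\end{equation}
\end{lemma}

\begin{proof}
For $0<s_0<1$,
\[
\ell_K(R_G(z))\le K\log\frac1{s_0}+\sum_{i}\log_+\frac{s_0}{s_i(z-G)} .
\]
By (R1), the last sum divided by $N$ converges to $\int\log_+(s_0/s)\,d\nu_z(s)$, which vanishes as $s_0\to0$. Taking $s_0=\delta$ gives $\ell_K(R_G(z))\le o(1)N$ with high probability. The same holds at $w$.

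We have $(w-X)R_X(z)=1+(w-z)R_X(z)$. The corresponding matrix for $G$ has inverse $1+(z-w)R_G(w)$. Therefore
\begin{equation}
\frac{\det(w-X)\det(z-G)}{\det(z-X)\det(w-G)}
=\det\Big(1+(w-z)\big[1+(z-w)R_G(w)\big]\big[R_X(z)-R_G(z)\big]\Big).
\end{equation}
The difference $R_X-R_G=R_XZR_G$ has rank at most $K$. By~\eqref{eq:ell1}, \eqref{eq:ell2} and (R1),
\begin{equation}
h(w)-h(z)\le\frac1N\ell_K(R_X(z))+o(1). \label{eq:hres}
\end{equation}

It remains to bound the resolvent by the transient. Put $\Theta=e^{T(X-z)}$ and $Q=\int_0^Te^{t(X-z)}dt$, so that $R_X(z)=(1-\Theta)^{-1}Q$. We have $\|Q\|_F^2\le N\cA_T/\alpha^2$ and $1\le\cA_T\le e^{a/f}$. Hence
\[
\frac1N\ell_K(Q)\le\frac K{2N}\log\cA_T+\frac K{2N}\log\Big(1+\frac1{f\alpha^2}\Big)\le\frac f2\log\cA_T+\frac ak+o(1),
\]
and $a/k\le a\delta$. For the other factor,
\[
\ell_K\big((1-\Theta)^{-1}\big)\le\ell_N\big((1-\Theta)^{-1}\big)=\ell_N(1-\Theta)-\log|\det(1-\Theta)| .
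\]
Here $\ell_N(1-\Theta)\le\sum_is_i(\Theta)\le Ne^{-\alpha T}\sqrt{\cA_T}\le Ne^{-1/f}$. By stability the eigenvalues of $\Theta$ have modulus at most $e^{-\alpha T}\le e^{-1/f}$, so $-\log|\det(1-\Theta)|\le2Ne^{-1/f}$. Substituting these bounds into~\eqref{eq:hres} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

Part (a) rests on the rigidity described in the Discussion.

\begin{lemma}\label{lem:rigid}
Let $\sigma_j$ be compactly supported probability measures on $\{\re\lambda\le\mu\}$, with potentials $V_j(z)=\int\log|z-\lambda|\,d\sigma_j(\lambda)$. Suppose that $V_j\le\log4+\eta_j$ on $|z|=4$, where $\eta_j\to0$. Then $V_j(z)\to\log|z|$ whenever $\re z>\mu$.
\end{lemma}

\begin{proof}
The function $v_j=V_j-\log|z|$ is subharmonic away from the origin, including at infinity. Hence $v_j\le\eta_j$ on $|z|\ge4$. Its mean over the circle of radius $R$ is $\int\log_+(|\lambda|/R)\,d\sigma_j\ge0$. These two facts give $v_j\to0$ in $L^1_{\rm loc}(\{|z|>4\})$.

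In the half-plane $\re z>\mu$, which does not contain $0$, each $v_j$ is harmonic and $|\nabla v_j|\le2/(\re z-\mu)$. The sequence is thus locally equicontinuous there, and tends to zero on an open subset. It is therefore precompact for locally uniform convergence. Every limit is harmonic and vanishes on an open set, so it vanishes on the whole half-plane.
\end{proof}

Take $a=\max(\gamma(\mu),\gamma_\infty(\mu))$ and assume, as we may, that $\eps<\gamma_\infty(\mu)$. In each part we choose $\alpha$ and set $\tau_0=(a+1)/\alpha$; the larger of the two values serves for both. If $\cA_T>e^{a/f}$ there is nothing to prove, so we may apply Lemma~\ref{lem:key}.

\emph{Part (a).} Choose a good $z$ with $\re z>\mu$, $|z|<1$ and $\gamma(|z|)\ge\gamma(\mu)-\eps/2$. Put $\alpha=\re z-\mu$, and choose a good $w$ with $\re w>1$. The hypotheses give
\[
\ell_K(\Delta)\le\tfrac k2\log(1+W^2)\le\delta N+k,\qquad
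\ell_K(M)\le\tfrac12\log(1+Ne^{\delta N}),\qquad \ell_K(G\bm u\bm u^T)\le\log3 .
\]
Thus $\ell_K(Z)\le o(1)N$. On $|\zeta|\ge4$ we have $\|R_G(\zeta)\|\le1$ and $|\nabla U_G|\le1$. Since good points are dense, $U_G\to\log4$ in probability, uniformly on $|\zeta|=4$. On that circle, by~\eqref{eq:ell1} and~\eqref{eq:ell2},
\[
U_X(\zeta)=U_G(\zeta)+\frac1N\log|\det(1-R_G(\zeta)Z)|\le\log4+o(1).
\]
Lemma~\ref{lem:rigid}, applied to the eigenvalue distribution of $X$, gives $U_X(z)=\log|z|+o(1)$ and $U_X(w)=\log|w|+o(1)$. The errors are uniform over the networks considered, since otherwise a sequence of their eigenvalue distributions would contradict the lemma. Hence $2[h(w)-h(z)]=\gamma(|z|)+o(1)$. For small $\delta$, \eqref{eq:key} gives~\eqref{eq:lowera}.

\emph{Part (b).} Choose $\alpha>0$ and a good $w$ with $2\Gamma_{\mu'}(w)\ge\gamma_\infty(\mu)-\eps/4$, where $\mu'=\mu+2\alpha$. Necessarily $\re w>\mu'$. Let $\omega$ be the harmonic measure on the line $\re z=\mu'$ seen from $w$. By the Poisson formula,
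\[
\int\log|z-\lambda|\,d\omega(z)=
\begin{cases}\log|w-\lambda|,&\re\lambda\le\mu',\\ \log|w-(2\mu'-\bar\lambda)|,&\re\lambda>\mu'.\end{cases}
\]
All eigenvalues of a stable network fall under the first case. Consequently
\begin{equation}
\int[h(w)-h(z)]\,d\omega(z)=\Gamma_{\mu'}(w). \label{eq:poisson}
\end{equation}
On $\re z\ge\mu+\alpha$, stability also gives $|\nabla U_X|\le1/\alpha$ and $|U_X(z)-U_X(w)|\le\log(1+|z-w|/\alpha)$. The integrands in~\eqref{eq:poisson} are thus uniformly Lipschitz and have a common $\omega$-integrable bound. We may therefore replace $\omega$ by a probability measure on finitely many good points of this half-plane, chosen independently of $N$ and $X$, with an error of at most $\eps/8$. For each stable network, one of these points satisfies $2[h(w)-h(z)]\ge\gamma_\infty(\mu)-\eps/2$. Applying Lemma~\ref{lem:key} to all of them proves~\eqref{eq:lowerb}. \qed

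\subsection{A polynomial model of the network}

Now let $G$ be Gaussian. With respect to $\mathbb R^N=\mathbb R\bm u\oplus\bm u^\perp$,
\begin{equation}
M+Y=\begin{pmatrix}0&\bm\beta^T\\0&B\end{pmatrix},\qquad\|\bm\beta\|\le\sqrt{NF}+\|G\|. \label{eq:block}
\end{equation}
The block $B$ has size $n=N-1$ and independent Gaussian entries of variance $1/N$. Let $\cL_0\subset\bm u^\perp$ consist of the vectors that are supported on inhibitory neurons and sum to zero. Its dimension is $\kappa=k-1$. Put $E_0=\bm u^\perp$ and $E_1=E_0\ominus\cL_0$.

Suppose that an operator $\tilde B$ on $E_0$ agrees with $B$ on $E_1$, and let $\Delta$ be $\tilde B-B$ extended by $\Delta\bm u=0$. Then $\Delta$ annihilates every vector orthogonal to $\cL_0$, including the excitatory coordinate vectors, and its range is orthogonal to $\bm u$. So $\Delta$ is a retuning with zero row and column sums, and it replaces $B$ by $\tilde B$ in~\eqref{eq:block}.

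Fix a small $\eta>0$, take $\delta$ much smaller, and set
\[
D=\lfloor(1-\eta)n/\kappa\rfloor,\qquad b_j=\sqrt{(n-j\kappa)/N}.
\]
Then $fD=1+O(\eta)$, $\ 1/(2\delta)\le D\le2\delta N$ and $\eta/2\le b_D^2\le2\eta$. From here on, $o(D)$ denotes a quantity whose ratio to $D$ can be made uniformly small by choosing first $\eta$ and then $\delta$ small. Fixed powers of $D$ and positive constants depending on $\eta$ are $e^{o(D)}$.

\emph{Staircase form.} Let $B_0=B$, and let $P$ denote orthogonal projections. For $j\ge1$ define
\[
C_j=P_{\cL_{j-1}}B_{j-1}|_{E_j},\qquad B_j=P_{E_j}B_{j-1}|_{E_j},\qquad E_{j+1}=\ker C_j,\qquad\cL_j=E_j\ominus E_{j+1},
\]
and put $H_j=B_j|_{\cL_j}$ for $j\ge0$. The $E_j$ are the spaces of hidden patterns. By induction $B|_{E_j}=C_j+B_j$, so $BE_j\subset E_{j-1}$.

The operators $H_{j-1}$, $C_j$ and $B_j$ are disjoint blocks of $B_{j-1}$, for a splitting determined by $C_1,\dots,C_{j-1}$. Orthogonal invariance, used as in Trotter's reduction~\cite{Trotter}, shows by induction that conditionally on this splitting they have independent Gaussian entries of variance $1/N$. It follows that, almost surely, $\dim E_j=n-j\kappa$ and $C_j$ maps $\cL_j$ bijectively onto $\cL_{j-1}$ for $j\le D$. It also follows that, given $C_1,\dots,C_D$, the blocks $H_0,\dots,H_{D-1},B_D$ are independent and Gaussian.

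Let $L=\lceil1/\eta\rceil$. With high probability, for all $j\le D$ for which the operators are defined,
\begin{equation}
\|B\|\le3,\qquad\|B_D\|,\|C_D\|\le4\sqrt\eta,\qquad s_\kappa(C_j)\ge b_j-\eta^2,\qquad\|B_j^L\|\le(L+2)\,b_j^L . \label{eq:event}
\end{equation}
The first three statements follow from (R3) and a union bound. For the last, $A=B_j/b_j$ is a normalized Gaussian matrix of size at least $\eta N/2$. By (R2), the set $\{\|A\|\le3,\ \|A^L\|\le L+\frac32\}$ has probability at least $1/2$ for large $N$. By Gaussian concentration, $A$ lies within Frobenius distance $\rho$ of this set except with probability $e^{-\eta N\rho^2/4}$. For small $\rho=\rho(L)$ this gives $\|A^L\|\le L+2$, and a union bound over $j$ applies.

\emph{Polynomial coordinates.} Put $\cL=\cL_{D-1}$. For $p<D$ we have $B^p\cL\subset E_{D-1-p}$, and the component of $B^p|_{\cL}$ in $\cL_{D-1-p}$ is the bijection $C_{D-p}\cdots C_{D-1}$. Hence every $\bm x\in E_0$ has a unique representation
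\begin{equation}
\bm x=\bm c+\sum_{p=0}^{D-1}B^p\bm q_p,\qquad\bm c\in E_D,\quad\bm q_p\in\cL, \label{eq:coord}
\end{equation}
and $\bm x\in E_1$ exactly when $\bm q_{D-1}=0$. We extend this to complex vectors and associate with $\bm x$ the polynomial $\bm q(w)=\sum_pw^p\bm q_p$.

For scalar or vector polynomials of degree at most $D$ define
\[
\|\bm q\|_*=\max_{|w|\le1}\|\bm q(w)\|\,e^{-D|w|^2/2},\qquad
\omega_p=\max_{r\ge0}r^pe^{-Dr^2/2}=\Big(\frac p{eD}\Big)^{p/2},\qquad\omega_0=1 .
\]
Cauchy's estimate, the triangle inequality and the maximum principle outside the disk give
\begin{equation}
\max_p\omega_p\|\bm q_p\|\le\|\bm q\|_*\le\sum_p\omega_p\|\bm q_p\|,\qquad
\|\bm q(z)\|\le\|\bm q\|_*\,e^{D(U(z)+1/2)}\quad(z\in\mathbb C). \label{eq:norms}
\end{equation}

\begin{lemma}\label{lem:model}
With high probability, for all $\bm x$ in~\eqref{eq:coord},
\[
e^{-o(D)}\|\bm x\|\le\|\bm c\|+\|\bm q\|_*\le e^{o(D)}\|\bm x\| .
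\]
\end{lemma}

\begin{proof}
We have $(1-2\eta)i/D\le b_{D-i}^2\le i/D+2\eta$, and $\sum_{i\le D}\log(1+2\eta D/i)\le D\int_0^1\log(1+2\eta/s)\,ds=o(D)$. Stirling's formula then gives, uniformly in $p<D$,
\begin{equation}
\prod_{i=1}^pb_{D-i}=e^{o(D)}\omega_p . \label{eq:prod}
\end{equation}

\emph{Step 1: from polynomials to vectors.} On $E_{j+L}$ we have $B^L=B_j^L$. Split $B^p|_{\cL}$ into segments of $L$ factors and a remainder of fewer than $L$ factors. By~\eqref{eq:event},
\[
\|B^p|_{\cL}\|\le3^L(L+2)^{D/L}\prod_{s=1}^{\lfloor p/L\rfloor}b_{D-1-sL}^{\,L}\le e^{o(D)}\omega_p .
\]
The last step uses~\eqref{eq:prod} and the fact that $b_j^2$ changes by a factor of at most $1+2L\delta/\eta$ over $L$ steps. With~\eqref{eq:norms} we get
\begin{equation}
\Big\|\sum_pB^p\bm q_p\Big\|\le e^{o(D)}\|\bm q\|_* , \label{eq:synth}
\end{equation}
which proves the first inequality of the lemma.

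\emph{Step 2: evaluation at a point.} For $|z|>4\sqrt\eta$ define a linear map into the complexification of $\cL$ by
\begin{equation}
v_z\bm x=\bm q(z)+C_D(z-B_D)^{-1}\bm c . \label{eq:v}
\end{equation}
It satisfies $v_zB\bm x=z\,v_z\bm x$ for $\bm x\in E_1$. This is immediate for $\bm x=B^p\bm q_p$ with $p\le D-2$. For $\bm x=\bm c$ it follows from $B\bm c=B_D\bm c+C_D\bm c$ and $C_D\bm c\in\cL$. Restricting the identity to $\cL_j$ gives
\begin{equation}
v_zC_j|_{\cL_j}=z\,v_z|_{\cL_j}-v_zH_j,\qquad1\le j\le D-1. \label{eq:rec}
\end{equation}
This recursion determines $v_z$ on $\cL_{j-1}$ from $H_j$ and $v_z|_{E_j}$. Given $C_1,\dots,C_D$, the map $v_z|_{E_j}$ therefore depends only on $B_D$ and $H_{j+1},\dots,H_{D-1}$, and is independent of $H_j$.

The map $v_z|_{E_j}$ has rank at most $\kappa$, so it factors through the orthogonal projection onto a real subspace of dimension at most $2\kappa$. Apply (R3) to the projection of $H_j$ onto this subspace. For fixed $z$ and $j$, except with probability $2e^{-N\eta^4/8}$,
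\begin{equation}
\|v_zH_j\|\le\eta^2\,\|v_z|_{E_j}\| . \label{eq:small}
\end{equation}
Write $a_j=\|v_z|_{\cL_j}\|$ and $A_j=\|v_z|_{E_j}\|$, and let $5\sqrt\eta\le|z|\le1$. Then $a_{D-1}=1$ and $A_{D-1}\le5$. By~\eqref{eq:event}, \eqref{eq:rec} and~\eqref{eq:small},
\[
a_{j-1}\le\frac{|z|a_j+\eta^2A_j}{b_j-\eta^2},\qquad A_{j-1}\le A_j+a_{j-1}.
\]
Since $b_j\ge\sqrt{\eta/2}$, these inequalities imply
\[
a_{j-1}+\eta A_{j-1}\le\big(1+O(\sqrt\eta)\big)\max(1,|z|/b_j)\,(a_j+\eta A_j).
\]
The numbers $b_{D-i}$ increase with $i$, so $\prod_{j=1}^{D-1}\max(1,|z|/b_j)=\max_{p<D}|z|^p/\prod_{i\le p}b_{D-i}$. By~\eqref{eq:prod} and the definition of $\omega_p$,
\begin{equation}
\|v_z\|\le e^{D|z|^2/2+o(D)} . \label{eq:vbound}
\end{equation}

We need this for all $z$ in the annulus $5\sqrt\eta\le|z|\le1$ at once. Using only $\|H_j\|\le3$ in~\eqref{eq:rec} gives $\|v_z\|\le c_\eta^D$ on $\frac92\sqrt\eta\le|z|\le2$, for some constant $c_\eta$. By Cauchy's estimate, after enlarging $c_\eta$, the map $z\mapsto v_z$ is $c_\eta^D$-Lipschitz on the smaller annulus. It suffices to impose~\eqref{eq:small} on a net of mesh $c_\eta^{-D}$. The total failure probability is $O(Dc_\eta^{2D}e^{-N\eta^4/8})$. This tends to zero for small $\delta$, because $D\le2\delta N$.

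\emph{Step 3: from vectors to polynomials.} The second term of~\eqref{eq:v} contains only negative powers of $z$. Thus $\bm q_p$ is the coefficient of $z^p$ in the Laurent series of $v_z\bm x$. By~\eqref{eq:vbound},
\[
\|\bm q_p\|\le r^{-p}e^{Dr^2/2+o(D)}\|\bm x\|,\qquad5\sqrt\eta\le r\le1 .
\]
If $p\ge25\eta D$, take $r=\sqrt{p/D}$, for which $r^{-p}e^{Dr^2/2}=1/\omega_p$. Otherwise take $r=5\sqrt\eta$, for which $\omega_p\le r^p$ and $Dr^2=o(D)$. In both cases $\omega_p\|\bm q_p\|\le e^{o(D)}\|\bm x\|$, so $\|\bm q\|_*\le e^{o(D)}\|\bm x\|$. The bound on $\bm c$ now follows from~\eqref{eq:coord} and~\eqref{eq:synth}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}

Let $\chi(w)=w^D+\sum_{p<D}\chi_pw^p$ be a real polynomial. Define $\tilde B=B$ on $E_1$, and
\[
\tilde B\,B^{D-1}\bm\xi=-\sum_{p<D}\chi_pB^p\bm\xi,\qquad\bm\xi\in\cL .
\]
In the coordinates $(\bm c,\bm q)$,
\begin{equation}
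\tilde B=\begin{pmatrix}B_D&0\\C_D&T_\chi\end{pmatrix}, \label{eq:companion}
\end{equation}
where $T_\chi$ is multiplication by $w$ modulo $\chi$, and $C_D\bm c$ is regarded as a constant polynomial. The eigenvalues of $X$ are $0$, those of $B_D$, and the zeros of $\chi$. We take $5\sqrt\eta<\mu$. The network is then stable whenever the zeros of $\chi$ have real part less than $\mu$.

The resolvent of $T_\chi$ is explicit:
\[
\big[(z-T_\chi)^{-1}\bm q\big](w)=\frac{\bm q(w)-\bm q(z)\chi(w)/\chi(z)}{z-w}.
\]
Put $h_\chi=\frac1D\log|\chi|-U$ and $h^*_\chi=\max_{|w|\le1}h_\chi(w)$. By~\eqref{eq:norms}, $h_\chi\le h_\chi^*$ everywhere, and the numerator has norm at most $2e^{D[h^*_\chi-h_\chi(z)]}\|\bm q\|_*$. Division by $z-w$ costs a factor of at most $e^2D$. This is clear at points with $|w-z|\ge1/D$. At the other points it follows from the maximum principle on the disk of radius $1/D$ about $z$, since $U$ is $1$-Lipschitz.

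For $|z|\ge5\sqrt\eta$ we have $\|(z-B_D)^{-1}\|\le\eta^{-1/2}$. Inverting the triangular matrix $z-\tilde B$ in~\eqref{eq:companion} and using Lemma~\ref{lem:model}, we obtain $\|R_{\tilde B}(z)\|\le e^{D[h_\chi^*-h_\chi(z)]+o(D)}$. By~\eqref{eq:block},
\[
\|R_X(z)\|_F^2\le|z|^{-2}\big(1+\|\bm\beta\|^2\|R_{\tilde B}(z)\|^2\big)+N\|R_{\tilde B}(z)\|^2 .
\]
Let $\mathcal C$ be a contour of bounded length in $|z|\ge5\sqrt\eta$ that encloses the spectrum of $X$. The Cauchy formula for $e^{tX}$ gives, for all $t\ge0$,
\begin{equation}
S(t)\le(1+F)\max_{z\in\mathcal C}\exp\Big(2t(\re z-\mu)+2D[h^*_\chi-h_\chi(z)]+o(D)\Big). \label{eq:master}
\end{equation}

\emph{Part (a).} Take $\chi(w)=w^D$. Then $h^*_\chi=0$, and $-2h_\chi(z)=\gamma(|z|)$ in the unit disk. The circle $|z|=\mu$ in~\eqref{eq:master} gives the bound on $\cA$. For $t=\tau D$ with $\tau\le2/\eps$, the circle $|z|=r(\tau)$ is admissible when $\eta$ is small, and gives $S(\tau D)\le(1+F)e^{D\Psi(\tau)+o(D)}$.

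For the matching lower bound put $r=r(\tau)$, $j=\lfloor(1-r^2)D\rfloor$ and $p=D-1-j$. Let $\bm x=B^p\bm\xi$ with $\bm\xi\in\cL$. The coefficient of $w^{D-1}$ in the polynomial of $e^{t\tilde B}\bm x$ is $t^j\bm\xi/j!$. Lemma~\ref{lem:model} and~\eqref{eq:norms} give
\[
\|e^{t\tilde B}\bm x\|\ge e^{-o(D)}\,\frac{t^j}{j!}\,\frac{\omega_{D-1}}{\omega_p}\,\|\bm x\| .
\]
Since $t=(1-r^2)D/r\ge j/r$, Stirling's formula shows that twice the logarithm of the factor multiplying $\|\bm x\|$ is at least
\[
D\big[2(1-r^2)(1-\log r)-1-r^2(2\log r-1)\big]-o(D)=D\,(1-r^2-2\log r)-o(D).
\]
These vectors form a subspace of dimension $\kappa$, and $\kappa/N=e^{-o(D)}$. As $e^{t\tilde B}$ is a diagonal block of $e^{tX}$, we get $S(\tau D)\ge e^{D\Psi(\tau)-o(D)}$. This proves~\eqref{eq:profile}, because $fD=1+O(\eta)$ and $\Psi$ is Lipschitz.

The Cauchy formula for $\tilde B$ on $|z|=1$ gives $\|\tilde B\|\le e^{o(D)}$, hence $W\le\|\Delta\|\le e^{o(D)}$. To bound the entries, let $O$ be an independent uniform rotation of $\cL_0$, extended by the identity. Conjugation by $O$ preserves the law of $B$ and commutes with the construction. Thus $\Delta$ and $O\Delta O^T$ have the same law. Given $\Delta$, each entry of $O\Delta O^T$ is a $2\|\Delta\|$-Lipschitz function of $O$, and its mean has modulus at most $|\tr\,\Delta|/\kappa$. A $1$-Lipschitz function on $SO(\kappa)$ deviates from its mean by $s$ with probability at most $2e^{-c\kappa s^2}$, for an absolute $c>0$ and $\kappa\ge3$~\cite{Meckes}. Also $\tr\,\Delta=\tr B_D-\tr B$ is a difference of two centered Gaussian variables of variance at most $1$. A union bound gives, with high probability,
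\[
\max_{i,j}|\Delta_{ij}|=O\Big((1+\|\Delta\|)\sqrt{\log N/\kappa}\Big)\le e^{o(D)}\sqrt{\log N/N}.
\]
Finally $\max_{i,j}|Y_{ij}|\le3\sqrt{\log N/N}$ with high probability. This completes part (a).

\emph{Part (b).} Choose $0<\mu'<\mu$ with $\gamma_\infty(\mu')\le\gamma_\infty(\mu)+\eps/4$. Let $\sigma$ be the uniform law on the unit disk, with its part in $\re\lambda>\mu'$ reflected across the line $\re\lambda=\mu'$. This measure is symmetric under complex conjugation and is supported in $\Omega=\{|\lambda|\le1,\ \re\lambda\le\mu'\}$. Its potential is the continuous function $U+\Gamma_{\mu'}$.

For each $D$ choose a real monic $\chi$ of degree $D$ with zeros in $\Omega$, so that the distribution of the zeros tends to $\sigma$ as $D\to\infty$. By upper semicontinuity of the kernel $\log|w-\lambda|$,
\[
\limsup_{D\to\infty}h^*_\chi\le\max\Gamma_{\mu'}=\gamma_\infty(\mu')/2 .
\]
Let $\mathcal C$ be the boundary of $\{|z|\le R,\ \re z\le\mu\}$, with $R$ so large that $-\log(1-1/R)\le\eps/8$. On the arc, $h_\chi\ge\log(1-1/R)$. On the vertical segment, $h_\chi\to\Gamma_{\mu'}\ge0$ uniformly. Since $D\ge1/(2\delta)$, \eqref{eq:master} gives $\cA\le(1+F)e^{D(\gamma_\infty(\mu)+\eps/2)+o(D)}$. Choosing $\eta$ and then $\delta$ small finishes the proof. \qed

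\subsection{Proof of Theorem~\ref{th:explicit}}

Put $z=(2-4f)^{-1/2}>\mu$. For a stable network, $R_X(z)=\int_0^\infty e^{-(z-\mu)t}e^{tJ}dt$, so
\begin{equation}
\cA\ge(z-\mu)^2\,\frac1N\|R_X(z)\|_F^2 . \label{eq:kreiss}
\end{equation}
Let $H'$ consist of the excitatory columns of $z-X$. It does not depend on the retuning. The excitatory rows of $R_X(z)$ form a left inverse of $H'$, and the pseudoinverse has the least Frobenius norm among left inverses. Hence, for every $s>0$,
\[
\|R_X(z)\|_F^2\ge\tr(H'^TH')^{-1}\ge\tr(H'^TH'+s)^{-1}.
\]
The matrix $H'$ differs from $H$ in (R4) by a matrix of rank at most two, which changes the last trace by at most $4/s$. That trace divided by $N$ therefore converges in probability to $x_s$.

Equation~\eqref{eq:DS} gives $x_s\le(1-f)/f$. As $s\to0$, $x_s$ thus converges to the unique positive root of
\[
fx^2+(z^2+2f-1)x=1-f .
\]
For our choice of $z$ this root is $x=(1-2f)/(2f)$, and $z^2x=1/(4f)$. Taking $s$ small and substituting into~\eqref{eq:kreiss} gives~\eqref{eq:explicit}. \qed

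\end{document}
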